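\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}

\begin{document}

\title{\bf\Large The exact capacity of the random-potential fiber channel
in the limit of strong dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf
The nonlinear Shannon limit of optical fiber, an information rate that
rises with launch power, peaks and then falls, was derived as a lower
bound. In the model of Mitra and Stark, neighbouring wavelength channels
act on the signal as a Gaussian random potential, delta correlated along
the fiber, and the bound results from treating all scattered light as
noise. Here we ask whether there is a regime in which nothing better can
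be done, and show that strong dispersion is such a regime. As the
dispersion tends to infinity, with the statistics of the potential and the
signal to noise ratio fixed, the capacity of one bandlimited channel
converges to an explicit variational formula. This holds for every
potential with a spectral density. If its temporal correlation is
nonnegative, stationary Gaussian signals are optimal in the limit. For the
squared sinc correlation, the limit exceeds the Mitra--Stark expression by
at most one bit at every power, and it peaks and falls when all channels
raise their power together. The main step is a Gaussian approximation of
the random Schr\"odinger propagator in mean square norm, uniform over all
input waveforms.
}

\bigskip

In a wavelength division multiplexed fiber, the intensity of each channel
modulates the refractive index seen by the others. Mitra and Stark
\cite{ms} described this cross phase modulation by a linear Schr\"odinger
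equation with a random potential. Using an inequality of Telatar, they
bounded the spectral efficiency from below by
\begin{equation}
C_{MS}=\ln\Big(1+\frac{aP}{N+(1-a)P}\Big),\qquad a=e^{-s}.
\label{ms}
\end{equation}
Here $P$ is the signal power, $N$ is the amplifier noise power in the
band, and $s$ is the mean number of times a photon is scattered by the
potential. When all channels carry the same power, $s=(P/P_0)^2$ for a
constant $P_0$, and Eq.~\ref{ms} has a maximum in $P$. (In \cite{ms} the
quantities $P,N,P_0,s$ are called $I,I_n,I_0,\eta L$.) Curves of this
shape \cite{splett,essiambre} have become known as the nonlinear Shannon
limit.

There are good reasons to doubt that Eq.~\ref{ms} is close to the
capacity. The scattered light is a linear function of the signal, and the
joint statistics of input and output are not Gaussian \cite{green}.
Without dispersion the potential only rotates the phase, and the intensity
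arrives intact. In related models, receivers that exploit the structure of
the interference beat the Gaussian rate \cite{dar}. Secondini and
Forestieri \cite{sf} have argued that the nonlinear Shannon limit should
be read as a limit on conventional modulation and detection only.

Upper bounds are scarce. The bound $\ln(1+P/N)$ holds for the nonlinear
Schr\"odinger channel \cite{ykk}. It also holds for the random-potential
channel, by revealing the potential to the receiver, and we know of no
better one there. Bounds that fall with power have been proved for models
without dispersion \cite{ak,kramer}. There are also high power results for
a memoryless phase noise reduction of cross phase modulation
\cite{kakavand} and for discretised single user models
\cite{yousefi,sy}. Here we keep the continuous time equation, with
scattering to all orders, and obtain upper and lower bounds that meet at
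every power as the dispersion grows.

We measure time in units of the inverse channel bandwidth $1/B$ and
distance in units of the fiber length $L$. The field obeys
\begin{equation}
i\partial_zE=\frac{\beta}{4\pi}\partial_t^2E+V(z,t)E,
\qquad 0\le z\le 1,\quad t\in\R,
\label{model}
\end{equation}
in the Stratonovich sense, which conserves energy \cite{dp}. The number
$\beta=2\pi|\beta_2|LB^2$ is the delay spread across the band, counted in
symbols. The sign of the group velocity dispersion $\beta_2$ is removed by
complex conjugation. The potential is a real centred Gaussian field with
\begin{equation}
\E\,V(z,t)V(z',t')=s\,\delta(z-z')\,\rho(t-t'),\qquad
\rho(t)=\int p(\nu)e^{2\pi i\nu t}d\nu ,
\end{equation}
where $p$ is any even probability density. Mitra and Stark specify only
that the correlation time is about $1/B$. A natural choice is
$\rho(t)=(\sin\pi t/\pi t)^2$, the intensity correlation of a Gaussian
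signal with a flat spectrum of width $B$.

The input $x=E(0,\cdot)$ has its spectrum in $\B=[-\frac12,\frac12]$. The
receiver sees $E(1,\cdot)$ at all times and all frequencies, in circular
white Gaussian noise of density $N$. Neither end knows $V$, and there is
no feedback. The receiver can undo the free dispersion without changing
the law of the noise. We write $Ux$ for the field after this has been
done, so that the channel is $Y=UX+n$.

A code of duration $T$ is a finite list of equally likely inputs with mean
energy at most $PT$. Its rate is the logarithm of its size divided by $T$.
The capacity $C_\beta$ is the supremum of the limiting rates of sequences
of codes with $T\to\infty$ for which the mean energy outside $[0,T]$ is
$o(T)$ and the mean error probability tends to zero. Note that
$T\to\infty$ at fixed $\beta$, so the codes may be tailored to the
dispersion and may be far longer than the channel memory.

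To state the result, follow a single photon. A scattering event at
distance $z$ shifts its frequency by an amount $\nu$ with density $p$.
After dispersion compensation, this leaves a delay $\beta z\nu$. Let $\mu$
be $s$ times the probability density of the point $(z\nu,\nu)$ in the
time-frequency plane, with $z$ uniform on $[0,1]$. Summing over one or
more events gives
\begin{equation}
m=e^{-s}\sum_{j\ge1}\frac{\mu^{*j}}{j!},\qquad
k(\nu)=\int m(\tau,\nu)\,d\tau
=e^{-s}\sum_{j\ge1}\frac{s^jp^{*j}(\nu)}{j!},
\end{equation}
where $*$ denotes convolution. Both functions are even and have integral
$1-a$. By a {\it profile} we mean a bounded function $q(t,\nu)\ge0$ that
vanishes for $\nu\notin\B$ and has some period $T_0$ in $t$. Its power is
$T_0^{-1}\int_0^{T_0}\!\int q\,d\nu\,dt$, and its rate is
\begin{equation}
\mathcal R(q)=\frac1{T_0}\int_0^{T_0}\!\!\int_\B
\ln\Big(1+\frac{aq}{N+m*q}\Big)d\nu\,dt .
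\end{equation}

\stmt{Theorem 1}{Fix $s,P,N>0$ and the density $p$. Then
$C_\infty=\lim_{\beta\to\infty}C_\beta$ exists and equals the supremum of
$\mathcal R(q)$ over profiles of power at most $P$. If in addition
$\rho\ge0$, then
\begin{equation}
C_\infty=\sup_S\int_\B\ln\Big(1+\frac{aS(\nu)}{N+(k*S)(\nu)}\Big)d\nu ,
\label{cap}
\end{equation}
where $S\ge0$ is supported in $\B$ and $\int S\le P$. In this case
$C_\beta\ge C_\infty$ for every $\beta>0$.}

These rates are achieved by Gaussian codebooks and a decoder that treats
the scattered light as independent Gaussian noise. Thus pilot tones, phase
tracking, intensity detection and listening outside the band together gain
nothing in the limit. When $\rho\ge0$, transmitting in bursts gains
nothing either. Eq.~\ref{cap} differs from Eq.~\ref{ms} only because some
scattered light leaves the band, where it does no harm. The difference can
be bounded explicitly.

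\stmt{Corollary}{(i) Let $\rho(t)=(\sin\pi t/\pi t)^2$. For all $s,P,N>0$,
\begin{equation}
\ln\Big(1+\frac{P}{e^sN+(e^s-1-s/3)P}\Big)\le C_\infty\le
\ln\Big(1+\frac{P}{e^sN+sP/2}\Big),
\label{sandwich}
\end{equation}
and $C_{MS}<C_\infty\le C_{MS}+\ln2$. If $s=(P/P_0)^2$, then
$C_\infty\to0$ as $P\to\infty$, and
\begin{equation}
\sup_P C_\infty\le\ln\Big(1+\frac23\,(P_0/N)^{2/3}\Big).
\label{peak}
\end{equation}
The gap in Eq.~\ref{peak} is at most $\frac13\ln\frac43+o(1)$ as
$P_0/N\to\infty$.

(ii) Take any $p$ with $\rho\ge0$, fix $s,P,N$, and replace $\rho(t)$ by
$\rho(\lambda t)$. Then $C_\infty\to C_{MS}$ as $\lambda\to0$.}

For example, in case (i) with $P_0/N=1000$, the peak of $C_\infty$ lies
between $5.93$ and $6.09$ bits/sec/Hz, while Eq.~\ref{ms} peaks at about
$5.7$. Since $C_\beta$ converges at each power, it is itself a
non-monotonic function of the common power for all large $\beta$. This is
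the behaviour Mitra and Stark expected of the true capacity. Part (ii)
identifies a limit in which their formula is exact: first the dispersion
becomes strong, and then the potential becomes slow on the scale of a
symbol. Even a slow potential cannot be tracked with profit once the
dispersion is strong enough.

The upper bound rests on a statement about wave propagation alone. For
$\xi=(\tau,\nu)$ let $(D_\xi x)(t)=e^{2\pi i\nu(t-\tau/2)}x(t-\tau)$ be
the shift by $\tau$ in time and $\nu$ in frequency. For an integrable
function $f$ on the plane and a trace class operator $A$, put
\[
f^\beta(\tau,\nu)=\beta^{-1}f(\tau/\beta,\nu),\qquad
f\star A=\int f(\xi)\,D_\xi AD_\xi^*\,d\xi .
\]
We write $uv^*$ and $uv^{\sf T}$ for the operators with kernels
$u(t)\overline{v(t')}$ and $u(t)v(t')$. Let $G_x$ be the circular Gaussian
vector in $L^2(\R)$ with mean $\sqrt a\,x$ and covariance
$m^\beta\star xx^*$.

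\stmt{Theorem 2}{Fix $s$ and $p$. There is a function $\epsilon(\beta)$,
tending to zero as $\beta\to\infty$, such that for every $x\in L^2(\R)$
the vectors $Ux$ and $G_x$ can be realised on one probability space with
$\E\|Ux-G_x\|^2\le\epsilon(\beta)^2\|x\|^2$.}

Strong dispersion at fixed $s$ is the weak coupling limit of waves in
random media, where Gaussian speckle is expected. It was proved for the
dispersion compensated field at a given frequency by Bal, Komorowski and
Ryzhik \cite{bkr}. The closest result is that of Gu and Komorowski
\cite{gk}, who prove convergence in law for Eq.~\ref{model} in windows of
width of order $1/\beta$ around finitely many frequencies. Bal and Nair
\cite{bn} treat broad beams. These theorems concern prescribed incident
waves and local statistics, so they do not control an entropy per unit
time. Theorem 2 controls the whole waveform, and its error bound does not
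depend on the duration or shape of $x$. As in \cite{gk}, the mechanism is
self-averaging of the quadratic variation. What we add is a pair of trace
norm estimates that are uniform in the input.

Given Theorem 2, the receiver sees the attenuated codeword in Gaussian
noise whose covariance depends on the codeword. It depends essentially on
how the energy is spread over large cells of the time-frequency plane, and
this can be told to the receiver at negligible cost. Two applications of
Jensen's inequality then give the rate $\mathcal R(q)$.

Finally, we state the limits of these results. They concern the model of
Eq.~\ref{model}. In a real fiber the potential consists of finitely many
travelling waves, and has correlations that this model discards. We obtain
no rate of convergence in $\beta$, and make no claim about $P\to\infty$ at
fixed $\beta$. The constant $P_0$ of \cite{ms} itself depends on the
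dispersion, so our limit is taken with $P$ and $N$ measured in units of
$P_0$.

\section*{Methods}

\subsubsection*{Time-frequency notation}

The symbol $\|\cdot\|_1$ denotes the $L^1$ norm of a function or the trace
norm of an operator. Clearly $\|f\star A\|_1\le\|f\|_1\|A\|_1$ and
$f_1\star(f_2\star A)=(f_1*f_2)\star A$. Let
$\phi(t)=(2/\beta)^{1/4}e^{-\pi t^2/\beta}$ and $\phi_\xi=D_\xi\phi$, and
define
\[
Q_A(\xi)=\langle\phi_\xi,A\phi_\xi\rangle,\qquad
\Op(f)=f\star\phi\phi^*,\qquad
\gamma(\xi)=|\langle\phi,\phi_\xi\rangle|^2
=e^{-\pi(\tau^2/\beta+\beta\nu^2)} .
\]
We abbreviate the spectrogram $Q_{xx^*}$ to $Q_x$. The following facts are
standard \cite{werner}. Moyal's identity
$\int|\langle u,D_\xi v\rangle|^2d\xi=\|u\|^2\|v\|^2$ gives
\[
x=\int\langle\phi_\xi,x\rangle\phi_\xi\,d\xi,\qquad
\int Q_A=\tr A,\qquad \|f\star yy^*\|\le\|f\|_\infty\|y\|^2 .
\]
Also $Q_{f\star A}=f*Q_A$, and $Q_A$ determines $A$. Hence
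$\Op(f*Q_A)=(f*\gamma)\star A$, and
\begin{equation}
\|f^\beta\star A-\Op(f^\beta*Q_A)\|_1\le\epsilon_f(\beta)\|A\|_1,\qquad
\epsilon_f(\beta)=\|f^\beta-f^\beta*\gamma\|_1 .
\label{toep}
\end{equation}
Dividing time by $\beta$ turns $\gamma$ into the approximate identity
$\beta e^{-\pi\beta(\tau^2+\nu^2)}$. So $\epsilon_f(\beta)\to0$ for each
$f\in L^1$.

\subsubsection*{Circularity of the scattered field}

The potential is real, so its components at $\nu$ and $-\nu$ are
correlated. The resulting pseudo-covariance has the form
$\Psi_f(u)=\int f(\xi)\,(D_\xi u)(D_{-\xi}u)^{\sf T}d\xi$.

\stmt{Lemma 1}{For each $f\in L^1(\R^2)$,
$\sup_{\|u\|=1}\|\Psi_{f^\beta}(u)\|_1\to0$ as $\beta\to\infty$.}

Proof. Since $\|\Psi_F(u)\|_1\le\|F\|_1\|u\|^2$, we may assume by density
that $f$ and $u$ are Schwartz functions. The kernel of $\Psi_F(u)$ is
\[
\iint F(\tau,\nu)\,e^{2\pi i\nu(t-t'-\tau)}\,u(t-\tau)\,u(t'+\tau)\,
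d\nu\,d\tau .
\]
Put $\widetilde F(r,\omega)=\iint F(\tau,\nu)
e^{2\pi i(\nu r-\omega\tau)}d\nu\,d\tau$. Then
\[
\int F(\tau,\nu)e^{2\pi i\nu r}d\nu
=\int\widetilde F(r,\omega)e^{2\pi i\omega\tau}d\omega .
\]
Changing variable from $\tau$ to $r=t-t'-\tau$ turns the kernel into
\[
\iint\widetilde F(r,\omega)\,e^{2\pi i\omega(t-t'-r)}\,u(t'+r)\,u(t-r)\,
d\omega\,dr .
\]
Thus $\Psi_F=\Psi_{\widetilde F}$, which is a form of Sussman's identity
for radar ambiguity functions \cite{sussman}. For $F=f^\beta$ we have
$\widetilde F(r,\omega)=\widetilde f(r,\beta\omega)$, whose $L^1$ norm is
$\|\widetilde f\|_1/\beta$. \hfill$\square$

\subsubsection*{Self-averaging of the covariance}

\stmt{Lemma 2}{Let $f_1,f_2\ge0$ have integrals at most $1$. For $\|x\|=1$
and $0\le\alpha\le1$, let $g$ be circular Gaussian with mean $\alpha x$
and covariance $\Sigma=f_2^\beta\star xx^*$, and let $R=\E gg^*$. Then
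$\E\|f_1^\beta\star(gg^*-R)\|_1\to0$ as $\beta\to\infty$, uniformly in $x$
and $\alpha$.}

Proof. Let $Z_\xi=\Op(f_1^\beta(\xi-\cdot))\ge0$, so that
$\tr(Z_\xi A)=(f_1^\beta*Q_A)(\xi)$. Put
\[
\lambda_\xi=\|Z_\xi^{1/2}\Sigma Z_\xi^{1/2}\|
=\|\Sigma^{1/2}Z_\xi\Sigma^{1/2}\| .
\]
By Wick's formula, the variance of $\langle g,Z_\xi g\rangle$ is
\[
\tr(Z_\xi\Sigma Z_\xi\Sigma)
+2\alpha^2\langle x,Z_\xi\Sigma Z_\xi x\rangle
\le2\tr(Z_\xi\Sigma Z_\xi R)\le2\lambda_\xi\tr(Z_\xi R).
\]
Now $\int\tr(Z_\xi R)\,d\xi\le\tr R\le2$. Using Eq.~\ref{toep}, the bound
$\|\Op(F)\|_1\le\|F\|_1$ and the Cauchy--Schwarz inequality, we get
\[
\E\|f_1^\beta\star(gg^*-R)\|_1\le4\epsilon_{f_1}(\beta)
+2\Big(\int\lambda_\xi\,d\xi\Big)^{1/2}.
\]
It remains to show that the last integral tends to zero uniformly in $x$.

The number $\lambda_\xi$ is subadditive in $f_1$ and in $f_2$. It is at
most $\tr(Z_\xi\Sigma)$, whose integral is $\|f_1\|_1\|f_2\|_1$. By
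truncation we may therefore assume that $f_1$ and $f_2$ are bounded by $M$
and supported in $[-M,M]^2$. Write $\lambda_\xi(y)$ for $\lambda_\xi$ with
$x$ replaced by an arbitrary $y\in L^2$. Then
\[
\lambda_\xi(y)=\sup_{\|v\|=1}\int f_2^\beta(\eta)
|\langle Z_\xi^{1/2}v,D_\eta y\rangle|^2d\eta ,
\]
so $\lambda_\xi(y)^{1/2}$ is a seminorm in $y$. Bounding by operator norms
and by the trace gives, respectively,
\begin{equation}
\lambda_\xi(y)\le(M/\beta)^2\|y\|^2,\qquad
\lambda_\xi(y)\le(f_1^\beta*f_2^\beta*Q_y)(\xi).
\label{two}
\end{equation}

Let $\Delta_r=[-r\beta,r\beta]\times[-r,r]$. For each $\xi$ split
$x=y+y'$, where
\[
y=\int_{\xi+\Delta_{2M+1}}\langle\phi_\eta,x\rangle\phi_\eta\,d\eta,
\qquad\text{so that}\qquad
\|y\|^2\le\int_{\xi+\Delta_{2M+1}}Q_x .
\]
On $\xi+\Delta_{2M}$ we have $Q_{y'}\le(\kappa*\sqrt{Q_x})^2$, where
$\kappa$ equals $\sqrt\gamma$ outside $\Delta_1$ and vanishes inside. Also
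$f_1^\beta*f_2^\beta$ is supported in $\Delta_{2M}$. Apply the first bound
of Eq.~\ref{two} to $y$ and the second to $y'$, and integrate over $\xi$.
Young's inequality gives
\[
\int\lambda_\xi\,d\xi\le\frac{8M^2(2M+1)^2}{\beta}+2\|\kappa\|_1^2 .
\]
Finally, $\|\kappa\|_1$ is the integral of $e^{-\pi|u|^2/2}$ outside the
square $[-\sqrt\beta,\sqrt\beta]^2$, which tends to zero.
\hfill$\square$

\subsubsection*{Gaussian approximation of the propagator}

We prove Theorem 2, taking $\|x\|=1$. Write
$\rho(t-t')=\sum_jv_j(t)v_j(t')$ with real functions $v_j$, so that
$\sum_jv_j^2=1$. The free propagator $U_0(z)$ is the Fourier multiplier
$e^{i\pi\beta z\nu^2}$. Put $A_j(z)=U_0(z)^{-1}v_jU_0(z)$. The compensated
field $\psi(z)=U_0(z)^{-1}E(z)$ solves the It\^o equation
\begin{equation}
d\psi=-\frac s2\,\psi\,dz-i\sqrt s\sum_jA_j(z)\psi\,dw_j ,
\label{ito}
\end{equation}
where the $w_j$ are independent real Brownian motions. We have
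$Ux=\psi(1)$, $\|\psi(z)\|=1$ and $\E\psi(z)=e^{-sz/2}x$.

Divide the fiber into $K>s$ segments of length $h=1/K$. Let $\mu_l$ be the
part of $\mu$ that comes from $z$ in the $l$th segment; its integral is
$sh$. For $u\in L^2$ let $H_lu=\sqrt s\sum_j\int A_j(z)u\,dw_j$, the
integral being over that segment. A direct computation gives
$U_0(z)^{-1}e^{2\pi i\nu t}U_0(z)=D_{(\beta z\nu,\nu)}$. Hence, for fixed
$u$, the vector $H_lu$ is centred Gaussian with
\begin{equation}
\E(H_lu)(H_lu)^*=\mu_l^\beta\star uu^*,\qquad
\E(H_lu)(H_lu)^{\sf T}=\Psi_{\mu_l^\beta}(u).
\label{step}
\end{equation}

{\it Discretisation.} Put $c=\sqrt{1-sh}$, $\psi_0=x$ and
$\psi_l=(c-iH_l)\psi_{l-1}$. Each step preserves the mean square norm. Let
$U_l$ be the exact evolution of Eq.~\ref{ito} over segment $l$. Variation
of constants, the It\^o isometry and $\sum_jA_j^2=1$ give
\[
\E\langle(c-iH_l)u,U_lv\rangle=e^{-sh/2}(c+sh)\langle u,v\rangle .
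\]
The prefactor is $1-O(h^2)$ and the segments are independent. Therefore
\begin{equation}
\E\|\psi_K-Ux\|^2=2-2e^{-s/2}(c+sh)^K=O(1/K),
\label{euler}
\end{equation}
whatever the value of $\beta$.

By Eq.~\ref{step}, $R_l=\E\psi_l\psi_l^*$ satisfies
$R_l=c^2R_{l-1}+\mu_l^\beta\star R_{l-1}$. So
$R_l=c^{2l}xx^*+m_l^\beta\star xx^*$, where $m_l$ is defined by
\[
c^{2l}\delta_0+m_l=(c^2\delta_0+\mu_1)*\cdots*(c^2\delta_0+\mu_l)
\]
and $\delta_0$ is the unit mass at the origin. The $l$th factor is a
probability measure within $O(h^2)$, in total variation, of
$e^{-sh}\sum_{j\ge0}\mu_l^{*j}/j!$. Hence
$|c^{2K}-a|+\|m_K-m\|_1=O(1/K)$. Letting $K\to\infty$ shows that, at every
$\beta$,
\begin{equation}
\E\,Ux=\sqrt a\,x,\qquad \E(Ux)(Ux)^*=a\,xx^*+m^\beta\star xx^* .
\label{moments}
\end{equation}

{\it Replacement by Gaussian steps.} Let $W(F,G)$ be the least value of
$(\E\|F-G\|^2)^{1/2}$ over couplings of two random vectors. Suppose that
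$F$ is centred Gaussian with $\E FF^*=\Sigma$ and $\E FF^{\sf T}=\Psi$.
Regarding $L^2$ as a real Hilbert space, its covariance is
$v\mapsto\frac12(\Sigma v+\Psi\bar v)$. Centred Gaussian vectors with real
covariances $\Gamma$ and $\Gamma'$ can be coupled by applying
$\Gamma^{1/2}$ and $\Gamma'^{1/2}$ to the same white noise. The
Powers--St{\o}rmer inequality \cite{ps} states that
$\tr(\Gamma^{1/2}-\Gamma'^{1/2})^2\le\|\Gamma-\Gamma'\|_1$. So if $G$ is
centred circular Gaussian with covariance $\Sigma'$, then
\begin{equation}
W(F,G)^2\le\|\Sigma-\Sigma'\|_1+\|\Psi\|_1 .
\label{ps}
\end{equation}

Put $g_0=x$ and $g_l=cg_{l-1}+\zeta_l$. Here the $\zeta_l$ are centred
circular Gaussian vectors with covariances $\mu_l^\beta\star R_{l-1}$,
independent of each other and of the potential. Then $g_l$ is circular
Gaussian with mean $c^lx$ and covariance $m_l^\beta\star xx^*$, and
$\E g_lg_l^*=R_l$. Applying $c-iH_l$ to both members of a coupling
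independent of $H_l$ preserves their mean square distance. Hence
\[
W(\psi_l,g_l)\le W(\psi_{l-1},g_{l-1})+W\big((c-iH_l)g_{l-1},\,g_l\big).
\]
Condition on $g_{l-1}$ and use Eqs.~\ref{step} and \ref{ps}. The square of
the last term is at most
\[
\E\|\mu_l^\beta\star(g_{l-1}g_{l-1}^*-R_{l-1})\|_1
+\E\|\Psi_{\mu_l^\beta}(g_{l-1})\|_1 .
\]
For fixed $K$ this tends to zero as $\beta\to\infty$, uniformly in $x$, by
Lemmas 1 and 2 and $\E\|g_{l-1}\|^2=1$. So does $W(\psi_K,g_K)$. By
Eq.~\ref{ps} again,
\[
W(g_K,G_x)^2\le(c^K-\sqrt a)^2+\|m_K-m\|_1=O(1/K).
\]
Together with Eq.~\ref{euler}, this gives
$\limsup_{\beta\to\infty}\sup_{\|x\|=1}W(Ux,G_x)=O(K^{-1/2})$. Since $K$
is arbitrary, Theorem 2 follows.

\subsubsection*{Upper bound to the capacity}

Let $C_*$ be the supremum of $\mathcal R(q)$ over profiles of power at
most $P$. We show that $\limsup_{\beta\to\infty}C_\beta\le C_*$.

Put $\chi(u)=\ln(1+u/N)$. For a random vector $F$ independent of the
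noise, let $J(F)=I(F;F+n)$. Working in an eigenbasis of $\E FF^*$ gives
\[
J(F)\le\tr\chi(\E FF^*)\le\E\|F\|^2/N .
\]
If $F$ is circular Gaussian with covariance $\Sigma$, then
$J(F)=\tr\chi(\Sigma)$. We need two further tools.

The first is continuity of $J$ with respect to $W$, in the spirit of
\cite{pw}. Split the noise into independent parts of densities $\theta N$
and $(1-\theta)N$, and let the receiver see $G$ in the first and $F-G$ in
the second. The mutual information of a Gaussian channel is concave in the
signal to noise ratio \cite{gsv}; this extends to $L^2$ by finite
dimensional projection. Therefore
$J(F)\le J(G)/\theta+J(F-G)/(1-\theta)$. Optimising over $\theta$ and over
couplings, and exchanging $F$ and $G$, we obtain
\begin{equation}
\big|\sqrt{J(F)}-\sqrt{J(G)}\big|\le W(F,G)/\sqrt N .
\label{cont}
\end{equation}

The second is the pair of Berezin--Lieb inequalities \cite{berezin,lieb}.
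For trace class $A\ge0$ and integrable $f\ge0$,
\begin{equation}
\tr\chi(A)\le\int\chi(Q_A),\qquad \tr\chi(\Op(f))\ge\int\chi(f).
\label{bl}
\end{equation}
The first is Jensen's inequality applied to
$\langle\phi_\xi,\chi(A)\phi_\xi\rangle$. The second is Jensen's
inequality applied to each eigenvalue $\int fQ_e$ of $\Op(f)$, summed over
an orthonormal basis of eigenvectors $e$.

The functional $\tr\chi$ is $1/N$-Lipschitz in trace norm on positive
operators. Theorem 2 and Eqs.~\ref{cont}, \ref{toep} and \ref{bl}
therefore give, for every $x$,
\begin{equation}
J(Ux)\ge\int\chi(m^\beta*Q_x)
-\big(2\epsilon(\beta)+\epsilon_m(\beta)\big)\|x\|^2/N .
\label{cond}
\end{equation}

Now take a sequence of codes as in the definition of $C_\beta$, and let
$X$ be a random codeword. Let $\Theta$ be a function of $X$, chosen below,
and put $\bar Q=\E[Q_X|\Theta]$. By the chain rule,
\[
I(X;Y)\le H(\Theta)+I(UX;Y|\Theta)-I(UX;Y|X).
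\]
We bound the second term using Eq.~\ref{moments} and the first inequality
of Eq.~\ref{bl}, and the third using Eq.~\ref{cond}. Since $\chi$ is
$1/N$-Lipschitz,
\begin{align}
I(X;Y)\le{}&\E\int\ln\Big(1+\frac{a\bar Q}{N+m^\beta*\bar Q}\Big)
\nonumber\\
&+H(\Theta)+\frac1N\E\|m^\beta*(Q_X-\bar Q)\|_1
+(2\epsilon+\epsilon_m)\frac{PT}N .
\label{master}
\end{align}
Call a quantity {\it negligible} if, after division by $T$, its upper
limit as $T\to\infty$ has a bound that is independent of the codes and
tends to zero as $\beta\to\infty$. The last term is negligible.

Let $\delta=\beta^{-1/4}$ and
$\Omega=[-\sqrt T,T+\sqrt T]\times[-\frac12-\delta,\frac12+\delta]$. The
time and frequency marginals of $Q_x$ are $|x|^2*|\phi|^2$ and
$|\hat x|^2*|\hat\phi|^2$. The width of $\phi$ does not depend on $T$, and
the width of $\hat\phi$ is $\beta^{-1/2}\ll\delta$. Hence
$\E\int_{\Omega^c}Q_X=\E\int_{\Omega^c}\bar Q$ is negligible.

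For large $T$, cut $\Omega$ into $M=O(T/\sqrt\beta)$ rectangles with sides
at most $\beta\delta$ in time and $\delta$ in frequency. Let $\Theta$ list
the integer parts of the integrals of $Q_X$ over these rectangles. A
nonnegative integer variable with mean $u$ has entropy at most
$1+\ln(1+u)$. So $H(\Theta)\le M+M\ln(1+PT/M)$, which is negligible.

On each rectangle the integrals of $Q_X$ and $\bar Q$ differ by at most
$1$. Moving the mass in each rectangle to its centre shows that
\[
\E\|m^\beta*(Q_X-\bar Q)\|_1\le M
+2PT\sup_{|\eta|_\infty\le\delta}\|m(\cdot+\eta)-m\|_1
+2\,\E\int_{\Omega^c}Q_X .
\]
This is negligible too, because translation is continuous in $L^1$.

The first integrand in Eq.~\ref{master} is at most $\chi(\bar Q)$, so the
contribution of $\Omega^c$ is negligible. The part of $\Omega$ outside the
band has area $A=2\delta(T+2\sqrt T)$. By Jensen's inequality it
contributes at most $A\chi(PT/A)$, which is negligible. Let $q_\Theta$ be
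the restriction of $\bar Q$ to $[-\sqrt T,T+\sqrt T]\times\B$. It is
bounded, and $q_\Theta\le\bar Q$. Up to negligible terms we have shown
that $I(X;Y)$ is at most
\[
\mathcal I=\E\int\ln\Big(1+\frac{aq_\Theta}{N+m^\beta*q_\Theta}\Big).
\]

To compare this with $C_*$, take $r$ consecutive time slots of length
$T'=T+3\sqrt T$. For each of the finitely many values $\theta$ of
$\Theta$, place a copy of $q_\theta$ in
$\lfloor r\Pr(\Theta=\theta)\rfloor$ slots. Leave the other slots empty
and repeat periodically. The result has power at most $P$. Distinct copies
are at least $\sqrt T$ apart, so their mutual interference has integral at
most $P\int_{|\tau|\ge\sqrt T}m^\beta$ per unit time. The integrand is
$1/N$-Lipschitz in the interference. Dividing time by $\beta$ replaces
$m^\beta$ by $m$ and does not change time averages. Letting $r\to\infty$,
\[
\mathcal I/T'\le C_*+\frac PN\int_{|\tau|\ge\sqrt T}m^\beta .
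\]
The last term vanishes as $T\to\infty$. Fano's inequality now gives
$\limsup_{\beta\to\infty}C_\beta\le C_*$.

\subsubsection*{Achievability}

This is the operational form of the Gaussian bound used in \cite{ms},
obtained by the usual mismatched decoding argument \cite{ls}. The rate
$\mathcal R(q)$ is $1/N$-Lipschitz in the $L^1$ norm per unit time. We may
therefore assume that $q$ has power less than $P$, and that it equals a
continuous positive function $q_j(t)$ on the $j$th of $M$ equal sub-bands
$\B_j$. By subdividing, $M$ can be made arbitrarily large without changing
$q$.

Let $e_{jl}$, $l\in\mathbb Z$, be the orthonormal pulses with Fourier
transforms $\sqrt M\,1_{\B_j}(\nu)e^{-2\pi iMl\nu}$. Put
$r=\lceil\beta T_0/M\rceil$. Send on these pulses independent circular
Gaussian symbols $x_{jl}$ of variances $\sigma_{jl}=q_j(lT_0/r)$. For
large $\beta$ the mean power is less than $P$. The matched filter outputs
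are
\[
y_{jl}=\sum_{j',l'}\langle e_{jl},Ue_{j'l'}\rangle x_{j'l'}+n_{jl},
\]
where the sum converges in mean square. By Eq.~\ref{moments},
$y_{jl}-\sqrt a\,x_{jl}$ is uncorrelated with $x_{jl}$ and has variance
\begin{equation}
N_{jl}=N+\int m^\beta(\xi)\sum_{j',l'}\sigma_{j'l'}
|\langle e_{jl},D_\xi e_{j'l'}\rangle|^2d\xi .
\label{var}
\end{equation}
For $T$ a multiple of $M$, define the score
\[
\Lambda=\sum_j\sum_{l=1}^{T/M}\Big[
\ln\Big(1+\frac{a\sigma_{jl}}{N_{jl}}\Big)
+\frac{|y_{jl}|^2}{N_{jl}+a\sigma_{jl}}
-\frac{|y_{jl}-\sqrt a\,x_{jl}|^2}{N_{jl}}\Big].
\]
The potential is Gaussian and $\rho(t)\to0$, so it is mixing under time
shifts. Hence $(x_{jl},y_{jl})$ is stationary and ergodic under
$l\mapsto l+r$, and $\Lambda/T$ converges to
\[
\mathcal R_\beta=\frac1{Mr}\sum_j\sum_{l=1}^r
\ln(1+a\sigma_{jl}/N_{jl}).
\]

Now set the symbols outside $1\le l\le T/M$ to zero. Since
$\E|\langle e_{jl},Ue_{j'l'}\rangle|^2$ is a summable function of $l-l'$,
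the retained outputs change by a vector of mean squared norm $o(T)$. So
$\Lambda/T\to\mathcal R_\beta$ still holds in probability. If the score is
computed with an independently drawn codeword, then $\E e^\Lambda=1$. A
threshold test on $\Lambda$ therefore decodes a random code of any rate
below $\mathcal R_\beta$, with mean error probability tending to zero. The
expected energy outside $[0,T]$ is $o(T)$, and the power constraint holds
with probability tending to one. Thus some sequence of codes meets all the
requirements, and $C_\beta\ge\mathcal R_\beta$.

It remains to evaluate Eq.~\ref{var}. For $\xi=(\beta\tau,\nu)$,
\[
|\langle e_{jl},D_\xi e_{j'l'}\rangle|\le\frac1{|l-l'-\beta\tau/M|},\qquad
\sum_{l'}|\langle e_{jl},D_\xi e_{j'l'}\rangle|^2
=M\,|\B_j\cap(\B_{j'}+\nu)| .
\]
Uniform continuity of the $q_j$ and dominated convergence give
\begin{equation}
N_{jl}=N+M\int_{\B_j}(m*q)(lT_0/r,\nu)\,d\nu+o(1)
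\label{varlim}
\end{equation}
as $\beta\to\infty$, uniformly in $j$ and $l$. The function $m*q$ is
uniformly continuous. Letting $\beta\to\infty$ and then $M\to\infty$ gives
$\liminf_{\beta\to\infty}C_\beta\ge\mathcal R(q)$. Hence $C_\beta\to C_*$.

If $q=S(\nu)$ does not depend on time, then $m*q=k*S$, the mean power is
exactly $\int S$, and Eq.~\ref{varlim} holds with no error term. So
$C_\beta$ is at least the right side of Eq.~\ref{cap} for every $\beta$.

\subsubsection*{Optimality of stationary inputs}

Assume $\rho\ge0$. To finish Theorem 1, we must find for each profile $q$
of power at most $P$ a spectrum $S$ that does at least as well. The idea
is to average the signal to interference ratio over time, and to recover
$S$ as a Perron eigenfunction. It is related to the inequalities of
Friedland and Karlin for nonnegative matrices \cite{fk}.

The Fourier transform of $\mu$ is
$\hat\mu(u,v)=s\int_0^1\rho(zu+v)\,dz\ge0$. So
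$\hat m=a(e^{\hat\mu}-1)\ge0$. Write $[f]$ for the integral of a periodic
function $f$ over frequency, averaged over time, and $\bar f(\nu)$ for its
time average. Convolution with $m$ is positive semidefinite on periodic
functions and commutes with time averaging. Hence, for real $f$ with
$[f^2]<\infty$,
\begin{equation}
[f\,(m*f)]\ge\langle\bar f,k*\bar f\rangle .
\label{psd}
\end{equation}

Let $d=q/(N+m*q)$. For real $g\in L^2(\B)$ put $w=g/(N+m*q)$ and
$f=qw=dg$. Since $m$ is even and nonnegative, the inequality
$2w(\xi)w(\xi')\le w(\xi)^2+w(\xi')^2$ gives
\[
[f\,(m*f)]\le[qw^2(m*q)]=[dg^2]-N[qw^2].
\]
By the Cauchy--Schwarz inequality, $[f]^2\le P[qw^2]$. Let $\mathcal K$ be
the operator on $L^2(\B)$ with kernel $k(\nu-\nu')+N/P$. Combining the
last two inequalities with Eq.~\ref{psd},
\begin{equation}
\langle\bar dg,\mathcal K(\bar dg)\rangle\le\int_\B\bar d\,g^2 .
\label{key}
\end{equation}

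We may assume $\bar d\not\equiv0$. The operator
$\bar d^{1/2}\mathcal K\bar d^{1/2}$ is compact, self-adjoint and nonzero,
and its kernel is nonnegative. Its top eigenvalue $\lambda>0$ therefore
has an eigenfunction $v\ge0$. We have $v=\bar d^{1/2}g$ with
$g=\lambda^{-1}\mathcal K(\bar d^{1/2}v)$, so Eq.~\ref{key} gives
$\lambda\le1$. Let $S$ be the multiple of $\bar d^{1/2}v$ with integral
$P$. Then $\mathcal KS=N+k*S$, and the eigenvalue equation gives
$\bar d\,(N+k*S)=\lambda S$. By Jensen's inequality,
\[
\mathcal R(q)\le\int_\B\ln(1+a\bar d)
\le\int_\B\ln\Big(1+\frac{aS}{N+k*S}\Big).
\]
This completes the proof of Theorem 1.

\subsubsection*{Explicit bounds}

We prove the Corollary. Let $b$ be the infimum of $\langle u,k*u\rangle$
over square integrable probability densities $u$ on $\B$. Let
$\bar b\le1-a$ be its value at the uniform density. Taking $g=1$ in
Eq.~\ref{key} gives $\int\bar d\le P/(N+bP)$, and Jensen's inequality
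turns this into an upper bound on $\mathcal R(q)$. For a lower bound, take
$S$ flat in Eq.~\ref{cap} and use convexity of the integrand in $k*S$.
Thus, whenever $\rho\ge0$,
\begin{equation}
\ln\Big(1+\frac{aP}{N+\bar bP}\Big)\le C_\infty\le
\ln\Big(1+\frac{aP}{N+bP}\Big).
\label{bb}
\end{equation}

In case (i), $p(\nu)=(1-|\nu|)_+$. If $u$ has distribution function $F$,
then
\[
\langle u,p*u\rangle=1-2\int_\B F(1-F)\ge\frac12 ,
\]
and the value for uniform $u$ is $\frac23$. The single scattering term of
$k$ is $asp$, and the other terms are nonnegative. So $b\ge as/2$ and
$\bar b\le1-a-as/3$. This proves Eq.~\ref{sandwich} and
$C_\infty>C_{MS}$.

With $y=e^sN/P$, the upper bound in Eq.~\ref{sandwich} exceeds $C_{MS}$ by
\[
\ln\Big(1+\frac1{y+s/2}\Big)-\ln\Big(1+\frac1{y+e^s-1}\Big).
\]
By convexity this decreases in $y$. At $y=0$ it equals
$\ln\big((1+2/s)(1-e^{-s})\big)$, which is at most $\ln2$ because
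$(2+s)e^{-s}\ge2-s$.

Now let $s=(P/P_0)^2$. The upper bound is at most $2/s$, so it tends to
zero as $P\to\infty$. It is also at most
$\ln\big(1+P/(N+P^3/2P_0^2)\big)$, which is largest at $P^3=NP_0^2$. This
gives Eq.~\ref{peak}. At $P^3=\frac34NP_0^2$ we have $s\to0$ as
$P_0/N\to\infty$, and the fraction in the lower bound of
Eq.~\ref{sandwich} is asymptotic to
$\frac23(\frac34)^{1/3}(P_0/N)^{2/3}$. This gives the stated gap.

In case (ii), the form $\langle u,k*u'\rangle$ is positive semidefinite on
$L^2(\R)$, since $\hat k=a(e^{s\rho}-1)\ge0$. Apply the Cauchy--Schwarz
inequality with $u'$ the indicator of $[-\frac12-r,\frac12+r]$ to obtain
\[
b\ge\frac{\big(\int_{-r}^rk\big)^2}{(1-a)(1+2r)} .
\]
Replacing $\rho(t)$ by $\rho(\lambda t)$ replaces $k(\nu)$ by
$k(\nu/\lambda)/\lambda$. Letting $\lambda\to0$ and then $r\to0$ shows
that $b\to1-a$. Both sides of Eq.~\ref{bb} then tend to $C_{MS}$.

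\end{document}
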